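# Quantum Adiabatic Algorithm and Isolated Clusters in the Random Satisfiability Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask whether the small isolated clusters of a random $K$-SAT formula, which are classically trivial, are also harmless to the quantum adiabatic algorithm with a uniform transverse field $\Gamma$. For $K=2$ they are not. Let there be $N$ variables and $\gamma N$ clauses. Below the percolation threshold, $0<\gamma<1/2$, we prove that with high probability the minimum gap over $\Gamma\ge N^{-2}$ is $N^{-(1+o(1))\ln\ln N/\ln(1/\gamma)}$. In the same range the linear schedule has running time $N^{\Theta(\ln\ln N)}$, whereas zero-temperature Metropolis dynamics takes polynomial time. A superpolynomial lower bound on the running time holds at every $\gamma>0$, for every smooth monotone schedule of fixed shape. In contrast, for $K\ge3$ below the percolation threshold, the linear schedule succeeds in polynomial time.

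## I. INTRODUCTION

Random constraint satisfaction problems are usually easy when there are few constraints per variable, and become hard near a phase transition. It is natural to expect the same of the quantum adiabatic algorithm (QAA) [1]. The algorithm slowly lowers the field $\Gamma$ in the Hamiltonian

$$H(\Gamma)=2W-\Gamma X,\qquad X=\sum_i\hat\sigma_i^x, \tag{1}$$

where the diagonal operator $W$ counts violated clauses.

Knysh and Smelyanskiy [2] studied (1) for random $K$-SAT, concentrating on $K=3$. They place the difficulty of the problem in the giant component of the formula, and they expect QAA and simulated annealing to become slow at the same density. They also note that trees of arbitrary depth contribute at small $\Gamma$, and they replace the distant parts of these trees by static fields. However, QAA must solve all the trees in a single run. Are the isolated clusters harmless to it?

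One expects so. These clusters have $n=O(\ln N)$ variables, so even a gap $e^{-O(n)}$ is polynomial in $N$. We show that below the percolation threshold this expectation is right for $K\ge3$ (Theorem 1) and wrong for $K=2$. For random 2-SAT with $0<\gamma<1/2$, the minimum gap over $\Gamma\ge N^{-2}$ satisfies, with high probability,

$$\ln\frac1{\Delta_{\min}}=(1+o(1))\,\frac{\ln N\,\ln\ln N}{\ln(1/\gamma)} \tag{2}$$

(Theorem 2). A small gap does not by itself imply failure, since an excited state may end on another solution. We therefore also follow the time evolution. At every $\gamma>0$, a linear schedule shorter than $N^{c\ln\ln N}$ finds an optimal assignment with probability at most $e^{-N^c}$, for some $c>0$. For $\gamma<1/2$, time $N^{O(\ln\ln N)}$ suffices (Theorem 3).

Rigorous obstructions to QAA have long been known for designed instances [3,4], and small gaps can occur without local minima [5]. The mechanism we use, that the field favors configurations with many free spins, is also known [6,7]. The closest work is that of Schiffer *et al.* [8]. By perturbation theory and numerics they found a gap of order $L^{-L/2}$ for a designed independent-set chain of length $L$.

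For random Exact Cover, factorially small gaps were predicted perturbatively in [9] and disputed in [10]. Numerical work on 2-SAT has used specially selected hard instances [11]. Slow annealing due to rare regions is familiar from random Ising chains [12]. Our results concern typical formulas of the unconditioned ensemble. To our knowledge, neither (2) nor superpolynomial failure at arbitrarily low clause density was known.

Sec. II fixes the model and Sec. III treats the classical dynamics. In Sec. IV we bound the gap from below and the running time from above. In Sec. V we identify the clusters that defeat the algorithm at small $\Gamma$. Sec. VI concludes, and the Appendix counts these clusters.

## II. K-SAT PROBLEM

The formula has $N$ variables $x_i\in\{0,1\}$ and $M=\lfloor\gamma N\rfloor$ independent clauses. Each clause has $K$ distinct uniformly chosen variables with uniform signs. Both $K$ and $\gamma>0$ are fixed, and "w.h.p." means with probability tending to one over the formula.

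A *cluster* is a connected component of the formula. The gap of (1) is the smallest gap of a cluster, and the outputs of QAA on different clusters are independent. We use two standard facts [13], valid for $\gamma<1/[K(K-1)]$:

- W.h.p. every cluster has $O(\ln N)$ variables, and its variable–clause incidence graph has at most one cycle.
- For $K=2$, the number of variables in clusters with a cycle is bounded in probability.

Since the solutions are degenerate at $\Gamma=0$, the minimum gap needs a cutoff:

$$\Delta_{\min}=\inf_{\Gamma\ge N^{-2}}\,[E_1(\Gamma)-E_0(\Gamma)].$$

At the cutoff, the ground state of a satisfiable formula already has $\langle W\rangle\le1/(2N)$.

It is convenient to write $H(\Gamma)=\Gamma h(u)$, where

$$h(u)=uW-X,\qquad u=2/\Gamma .$$

A *schedule* is a nondecreasing $C^2$ function $\tau$ from $[0,T]$ onto $[0,1]$. The algorithm starts in the uniform superposition, evolves by

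$$i\dot\Psi=[2\tau W-(1-\tau)X]\Psi=(1-\tau)h(u)\Psi,\qquad u=\frac{2\tau}{1-\tau}, \tag{3}$$

and measures all variables at time $T$. Put

$$v=\max\dot\tau+\int_0^T|\ddot\tau|\,dt .$$

Fix $A\ge1$ and $0<\alpha\le1$, and call a schedule *regular* if $v\le AT^{-\alpha}$. The linear schedule $\tau=t/T$ is regular. So is any schedule of fixed shape $\tau=f(t/T)$, for a suitable $A$.

For $K=2$, let $q$ be the smallest root of $q=e^{2\gamma(q-1)}$. Then $2\gamma q\le1$, and $q=1$ for $\gamma\le1/2$. The relevant length will be

$$\ell=\frac{\ln N}{\ln[1/(\gamma q)]},\qquad \ell^{\,\ell}=N^{(1+o(1))\ln\ln N/\ln[1/(\gamma q)]}. \tag{4}$$

Below, $n$ is the number of variables of the formula or cluster under discussion. Positive constants $C,c$ may change from line to line.

## III. CLASSICAL DYNAMICS

The zero-temperature Metropolis dynamics picks a random variable and flips it unless $W$ would increase. Let $K=2$ and $\gamma<1/2$.

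From any assignment of a cluster, a solution can be reached without increasing $W$. Root the cluster at a variable, or at its cycle if it has one. Working from the leaves upward, set each non-root variable so that it satisfies the clause to its parent. Next assign to each cycle clause the variable that follows it around the cycle. While a cycle clause is violated, flip its variable. This repairs one clause and breaks at most one, and no variable flips twice.

Hence every connected level set of $W$ with $W>0$ has a downward exit. On such a set the dynamics is a random walk on at most $2^n$ vertices of degree $n$, with rejected moves counted as loops. Merge all lower assignments into one vertex. A mean hitting time is at most the sum of the degrees times the distance, so the mean exit time is at most $2n4^n$ updates of the cluster. At most $n$ exits are needed. Summing over clusters and using Markov's inequality, we obtain the following.

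**Proposition.** *For $K=2$ and $\gamma<1/2$ there is $C$ such that w.h.p. the zero-temperature Metropolis dynamics, from any initial assignment, reaches a solution within $N^C$ steps with probability $1-o(1)$.*

## IV. QUANTUM K-SAT BELOW PERCOLATION

### A. Gap from imaginary-time trajectories

Let $\Omega\subseteq\{0,1\}^n$ have at least two points and be connected under single flips. Let $h_\Omega$ be the corresponding principal submatrix of $h$. Denote its ground energy by $E$, its positive normalized ground state by $\psi$, and its gap by $g$. Vectors on $\Omega$ are extended by zero.

Put $U=uW-E$, which is nonnegative on $\Omega$, and $P=e^{-(h_\Omega-E)}$. Expansion in $X$ gives

$$P(x,y)=\int\exp\Big[-\int_0^1U(x(s))\,ds\Big]. \tag{5}$$

The outer integral runs over single-flip trajectories from $x$ to $y$ in $\Omega$, with Lebesgue measure on the flip times. We call this measure *volume*.

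Call a real unit vector $f$ on $\Omega$ *low* if $\langle f,h_\Omega f\rangle\le E+1$. Since $\|X\|=n$, a low vector has $\langle U\rangle\le n+1$.

**Lemma 1.** *If $G\subseteq\Omega$ satisfies $\sum_{x\in G}f(x)^2\ge\frac12$ for every low $f$, then $g\ge\frac14\min_{x,y\in G}P(x,y)$.*

*Proof.* Since $\|P\|=1$, we may assume $g\le1$. A real first excited state takes both signs. Let $f_\pm\ge0$ be its normalized positive and negative parts. The off-diagonal entries of $h_\Omega$ are nonpositive, so $\langle f_\pm,h_\Omega f_\pm\rangle\le E+g$. Both parts are therefore low, and Jensen's inequality gives $\langle f_\pm,Pf_\pm\rangle\ge e^{-g}$. Testing $P$ on $(f_++f_-)/\sqrt2$ gives

$$g\ge1-e^{-g}\ge\langle f_+,Pf_-\rangle .$$

Finally, $\sum_Gf_\pm\ge\sum_Gf_\pm^2\ge\frac12$. ∎

Apply this to a satisfiable formula with at most $n$ clauses, with $\Omega$ the whole cube. Then $-n\le E\le0$, and by Markov's inequality we can take $G=\{U\le2n+2\}$. Flipping all the differing spins before time $1/(1+u)$ keeps $\int U\,ds\le3n+2$. Thus

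$$g\ge e^{-Cn}(1+u)^{-n}. \tag{6}$$

Suppose next that any two assignments $x,y$ are joined by trajectories of total volume at least $\kappa$ along which $W\le W(x)+W(y)$. For $x,y\in G$ these trajectories have $U\le5n+4$, so

$$g\ge\kappa\,e^{-Cn}\qquad\text{for all }u\ge0. \tag{7}$$

### B. Adiabatic evolution

We need the standard adiabatic estimate (cf. [14]) with an extra term for leakage out of $\Omega$. A prime denotes $d/du$. Let $\mathcal R$ be the inverse of $h_\Omega-E$ on the orthogonal complement of $\psi$, with $\mathcal R\psi=0$. Put $\chi=\mathcal R\psi'$.

**Lemma 2.** *Let the formula have at most $m\ge1$ clauses, and let $v\le1$. Suppose that on $[u_1,u_2]$ the gap of $h_\Omega$ is at least $g_0\in(0,1]$, and*

$$\|(h-h_\Omega)\psi\|+\|(h-h_\Omega)\chi\|\le\eta .$$

*Then (3) carries $\psi(u_1)$ to $\psi(u_2)$, up to a phase and an error of norm at most*

$$C(1+u_2)^4\,(m^2v/g_0^3+T\eta). \tag{8}$$

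*Proof.* Set $a=\dot u/(1-\tau)=2\dot\tau(1+u/2)^3$ and $\dot\theta=(1-\tau)E$. Substituting $e^{-i\theta}(\psi+ia\chi)$ into (3) leaves the residual

$$-e^{-i\theta}\Big[\frac{d}{dt}(a\chi)+(1-\tau)(h-h_\Omega)(\psi+ia\chi)\Big].$$

By unitarity, the error is at most the time integral of its norm plus the two endpoint values of $\|a\chi\|$. First-order perturbation theory gives $\psi'=-\mathcal RW\psi$ and $\|\mathcal R'\|\le Cm/g_0^2$. Hence $\|\chi\|\le m/g_0^2$ and $\|\chi'\|\le Cm^2/g_0^3$. Also $\max|a|+\int|\dot a|\,dt\le C(1+u_2)^3v$ and $\int\dot u\,dt\le u_2$. These bounds give (8). ∎

No gap is needed for the end of the run. The operator $B=W-X/u=h/u$ commutes with the generator of (3) at the same time. For any real $w$, the vector $(B-w)\Psi$ therefore obeys (3) with a source of norm at most $\|\dot B\|$. If $\Psi_2$ is the state at $u=u_2$, then

$$\|(W-w)\Psi(T)\|\le\|(h(u_2)/u_2-w)\Psi_2\|+n/u_2. \tag{9}$$

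Now take a satisfiable formula on $N$ variables whose $h(u)$ has gap at least $g_0$ for $u\le2N^2$. Use (8) on the whole cube with $u_2=2N^2$ and $\eta=0$. Then apply (9) with $w=0$ to $\psi(u_2)$, for which the right side is at most $1/N$. For the linear schedule we obtain

$$\Pr[\text{failure}]^{1/2}\le \frac{CN^{10}}{Tg_0^3}+\frac1N. \tag{10}$$

Also $\Delta_{\min}\ge N^{-2}g_0$.

### C. Clauses with three or more variables

Let $K\ge3$. Root a tree cluster at a variable, and let $n_i$ be the number of variables in the subtree of variable $i$. Each clause has at least two children. Call one with the smallest $n_i$ the *controller* of the clause.

In a cluster with a cycle, first delete the cycle clauses. Root the remaining trees at the variables of those clauses and proceed as above. For each cycle clause, choose as controller one of its variables that is not on the cycle.

A controller $i$ has *level* $j$ if $2^j\le n_i<2^{j+1}$. If one controller is a descendant of another, its subtree is less than half as large. This has two consequences:

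- Controllers of level $j$ have disjoint subtrees, so there are at most $n2^{-j}$ of them.
- Every other variable of a clause is either not a controller, or has a higher level than the controller of that clause.

Let $x^*$ be an assignment in which every controller satisfies its clause. Divide the first half of the unit time interval into consecutive windows of lengths $2^{-j-2}$, $j\ge0$. To go from $x$ to $x^*$, flip the differing controllers of level $j$ in window $j$. Flip the other differing variables in the second half.

No variable of a clause moves before its controller is correct, so $W$ never increases. The volume of these trajectories is at least

$$2^{-n}\prod_{j\ge0}2^{-(j+1)n2^{-j}}=2^{-5n}.$$

Going from $x$ to $x^*$ and then to $y$, each in half the time, gives $\kappa\ge2^{-12n}$. By (7), every cluster has $g\ge e^{-Cn}\ge N^{-C'}$. Together with (10), this proves:

**Theorem 1.** *Let $K\ge3$ and $\gamma<1/[K(K-1)]$. There is $C$ such that w.h.p. $\Delta_{\min}\ge N^{-C}$, and the linear schedule with any $T\ge N^C$ finds a solution with probability $1-o(1)$.*

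### D. Clauses with two variables

For $K=2$ a clause has only one child, and long sequences of flips may have a forced order. Call a path an *implication chain* if each interior variable has opposite signs in its two clauses on the path. Let $\gamma<1/2$ and $\omega=\lceil\ln\ln N\rceil$.

In a rooted tree cluster, repeatedly mark a deepest vertex whose remaining subtree has at least $\omega$ vertices, and delete that subtree. At most $n/\omega$ vertices are marked, and a path avoiding them has fewer than $\omega$ vertices. Mark also the branch points of the subtree spanned by the marked vertices. There are now $p\le2n/\omega$ marks, and they cut this subtree into paths, which we call *segments*. Let $\Lambda$ be the total length of the segments that are implication chains. We claim that

$$\kappa\ge\frac{(2\omega)^{-n}}{(p+\Lambda)!}. \tag{11}$$

Let $I$ be the set of variables on which $x$ and $y$ differ. We flip each of them once and keep satisfied every clause that both $x$ and $y$ satisfy. This is automatic unless both variables of the clause lie in $I$. In that case the variable whose literal is true in $y$ must flip first, and we direct the edge away from it. Every directed path is then an implication chain.

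Let $S$ consist of the marked vertices in $I$ and the vertices of all segments that are directed paths. Then $|S|\le p+\Lambda$.

A directed path with both ends in $S$ lies in $S$. Indeed, it lies in the spanned subtree, and its marked vertices are in $I$. Any other vertex of the path is interior to a segment. Either the path contains that whole segment, or one of its ends is interior to the segment. In both cases the segment is directed.

Call a vertex of $I\setminus S$ *early* if a directed path leads from it to $S$, and *late* otherwise. By the preceding paragraph, the order "early, then $S$, then late" respects all directions. Rank the vertices of $I\setminus S$ by the longest directed path in $I\setminus S$ ending at them. Such paths avoid the marks, so there are fewer than $\omega$ ranks.

Use a window of length $1/(2\omega)$ for each early rank, one for $S$, and one for each late rank. Within its window, flip $S$ in one fixed order that respects the directions. This proves (11).

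It remains to bound $\Lambda$. The expected number of copies in the formula of a given tree with $j$ edges is at most

$$N(N-1)^jM^j\binom N2^{-j}\le N(2\gamma)^j.$$

A segment of length $j$ is an implication chain with probability $2^{1-j}$, independently of the other segments. Fix $\epsilon>0$ and put $\gamma'=\gamma^{1/(1+\epsilon/2)}$. There are at most $4^p$ tree shapes on $p$ marks. Summing over shapes, segment lengths and the choice of chain segments, the probability that some cluster has $\Lambda\ge(1+\epsilon)\ell$ is at most

$$N\gamma'^{\,(1+\epsilon)\ell}\sum_{2\le p\le C\ln N/\omega}4^p\Big[\sum_{j\ge1}(2\gamma)^j+2\sum_{j\ge1}(\gamma/\gamma')^j\Big]^{p-1}+o(1).$$

The sum over $p$ is $N^{o(1)}$ and the prefactor is a negative power of $N$. So this probability tends to zero.

By (7) and (11), w.h.p. all tree clusters have $\ln(1/g)\le(1+\epsilon+o(1))\,\ell\ln\ell$. Clusters with a cycle are satisfiable by Sec. III and w.h.p. have $n\le\sqrt{\ln\ln N}$. For them (6) gives $g\ge\ell^{-o(\ell)}$ when $u\le2N^2$. Since $\epsilon$ is arbitrary, for every $\epsilon>0$ the whole formula w.h.p. satisfies

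$$\min_{0\le u\le2N^2}g(u)\ge\ell^{-(1+\epsilon)\ell}\qquad(K=2,\ \gamma<1/2). \tag{12}$$

## V. SMALL $\Gamma$ LIMIT OF 2-SAT

In this section $K=2$ and $\gamma>0$ is arbitrary. We consider implication chains whose left part gains transverse-field energy by being true and whose right part gains by being false. To obtain the sharp constant in (2), we must allow nearly typical trees to hang from the chain. We arrange that their effects cancel in blocks.

### A. Decorated chains

Fix $0<\epsilon<1/10$ and an integer $Q\ge2/\epsilon$. Let $R\ge2$ and $r\ge1$ be integers, and put $b=Q+2r$.

A *$(k_1,k)$-chain* has a *spine* $x_1,\dots,x_L$ with clauses $\bar x_i\vee x_{i+1}$, where $L=b(k_1+k)$. The spine is cut into blocks of $b$ sites. The first $k_1$ blocks form the left arm and the other $k$ form the right arm. Each spine site is the root of a side tree with at most $R$ variables, subject to three rules:

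1. In a left block, each of the first $Q$ sites carries just one side clause $x_i\vee y_i$, where $y_i$ is a leaf.
2. In a right block, the first site carries just one side clause $\bar x_i\vee y_i$, where $y_i$ is a leaf. The next $Q-1$ sites carry nothing.
3. In every block, the trees at the last $r$ sites are, in some order, those at the preceding $r$ sites with the root negated.

Negating a variable preserves $X$ and the initial state, so we identify formulas that differ in this way. The following lemma is proved in the Appendix.

**Lemma 3.** *One can choose $R$, $r$ and $c>0$ so that w.h.p., for all $k_1,k\ge1$ with $b(k_1+k)\le(1-\epsilon)\ell$, at least $N^c$ clusters are $(k_1,k)$-chains.*

Fix this choice. Constants may now depend on $\epsilon,Q,R,r$. We take $k$ large and $k_1\le k$, so that $n=O(k)$.

Let $D(x)$ count violated spine clauses. There are at most $2D+1$ *walls*, that is, pairs of unequal neighbors on the spine. If $D=0$, then either the left arm is all zeros or the right arm is all ones.

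For a block containing $j$ ones, put $z=(j-1)/(b-2)$, truncated to $[0,1]$. Note that one flip in a constant block does not change $z$. Define

$$d_1=\sum_{\text{left blocks}}(1-z),\qquad d_2=\sum_{\text{right blocks}}z,\qquad d=d_1+d_2 .$$

These measure the distance from the spine configuration $x^\circ$ that has ones on the left arm and zeros on the right. It has $D=1$.

Let $V_i(x_i)$ be the ground energy of the $i$th side tree with its root clamped, and let $V=\sum_iV_i$. We have $|V_i|\le R$, and $\xi_i=V_i(1)-V_i(0)$ changes sign when the root is negated. For the single clause $\bar x_i\vee y_i$,

$$\xi_i=\delta\equiv1+u/2-\sqrt{1+u^2/4}\in[1-1/u,\,1].$$

Thus the $\xi_i$ sum to $-Q\delta$ in a left block and to $\delta$ in a right block. At most $2D+1$ blocks are not constant, so

$$V(x)-V(x^\circ)=Qd_1+d_2+O(D+1+k/u). \tag{13}$$

Put $E^\circ=u+V(x^\circ)$. A trial state with the spine clamped shows that $E\le E^\circ$ whenever $\Omega$ contains all assignments with spine $x^\circ$. This holds for both sets used below: the whole cube and $\{D\ge1\}$.

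Next we bound the field acting on the spine. Let $\bar u=\min(u,k)$. Of two assignments differing at one spine site, at least one, say $x$, has a wall next to that site. Use $2f(x)f(y)\le\sqrt{\bar u}f(x)^2+f(y)^2/\sqrt{\bar u}$ on each such pair. This gives

$$X_{\rm spine}\le\sqrt{\bar u}\,(4D+2)+L/\sqrt{\bar u}.$$

Combine this with (13) and $h\ge uD+V-X_{\rm spine}$. For $u\ge\ln^2k$, the errors proportional to $D-1$ are absorbed by half of $u(D-1)$. We obtain the operator inequality

$$h-E^\circ\ge\Phi-\frac{Ck}{\sqrt{\bar u}},\qquad
\Phi=Qd_1+d_2+\begin{cases}u(D-1)/2,&D\ge1,\\-u,&D=0.\end{cases} \tag{14}$$

### B. Localization

We use Agmon's method of exponential weights [15]. Because $z$ ignores isolated flips, the weight can grow by a factor almost as large as $k$ per flip. Put $\lambda=k/\ln k$.

**Lemma 4.** *Let $k/2\le u\le k^2$, and let $\Omega$ be the whole cube or $\{D\ge1\}$. Let $\rho\ge0$ be a 1-Lipschitz function of $d$ or of $d_2$. Suppose that $\Phi\ge\epsilon k/2$ at all points of $\Omega$ where $\rho>0$. Then, with $F=\lambda^{(b-2)\rho}$, every real vector $\phi$ on $\Omega$ satisfies*

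$$\|F\phi\|\le Ck\|\phi\|+C\|F(h_\Omega-E)\phi\|. \tag{15}$$

*Proof.* We have the identity

$$\langle F\phi,(h_\Omega-E)F\phi\rangle=\langle F\phi,F(h_\Omega-E)\phi\rangle+\sum_{\{x,y\}}\phi(x)\phi(y)[F(x)-F(y)]^2,$$

where the sum runs over single-flip pairs in $\Omega$. A flip changes $F$ by a factor of at most $\lambda$, so $[F(x)-F(y)]^2\le\lambda F(x)F(y)$. Only flips in nonconstant blocks change $F$, and there are at most $b(2D+1)$ of these at any point. The sum is therefore at most $\lambda b\langle F\phi,(D+1)F\phi\rangle$. By (14) and $E\le E^\circ$,

$$\langle F\phi,[\Phi-o(k)(D+1)]F\phi\rangle\le\|F\phi\|\,\|F(h_\Omega-E)\phi\|.$$

Where $\rho>0$, we have $\Phi\ge\max\{\epsilon k/2,\ k(D-1)/4\}$, so the bracket is at least $ck$. Elsewhere $F=1$ and the bracket is at least $-2k^2$. Hence the left side is at least $ck\|F\phi\|^2-3k^2\|\phi\|^2$. Divide by $\|F\phi\|\ge\|\phi\|$. ∎

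### C. Avoided crossing

Let $k$ be a multiple of $Q$ and take $k_1=2k/Q$, so that the left arm is short. We work on the whole cube with $k/2\le u\le3k/2$.

If $d_2<k$ and $D=0$, then $Qd_1=2k>u$. Therefore

$$\Phi\ge d_2\ \text{ if }d_2<k,\qquad \Phi\ge k-u\ \text{ if }d_2=k. \tag{16}$$

At $u=k/2$ this gives $\Phi\ge d_2/2$ everywhere. By (14), the ground state has $\langle d_2\rangle=O(\sqrt k)$.

At $u=3k/2$, clamping the spine to all ones gives $E\le E^\circ-u+\delta k\le E^\circ-k/2$. Then (14) gives $\langle\Phi+k/2\rangle\le C\sqrt k$. By (16), the ground state has weight $O(k^{-1/2})$ on $\{d_2<k\}$.

By continuity, at some intermediate $u$ the ground state $\psi$ has weight exactly $1/2$ on $\{d_2<(1+\epsilon)k/2\}$. Reverse its sign outside this set. The resulting unit vector is orthogonal to $\psi$, and its energy exceeds $E$ by $4\sum\psi(x)\psi(y)$, summed over single-flip pairs crossing the boundary of the set. Hence

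$$g\le2n\sum_{x:\ |d_2(x)-(1+\epsilon)k/2|\le1}\psi(x)^2 .$$

Let $\rho$ be the distance from $d_2$ to the set $[0,\epsilon k]\cup\{k\}$. By (16), Lemma 4 applies and gives $\|F\psi\|\le Ck$. Every point in the last sum has $\rho\ge(1-\epsilon)k/2-1$. Thus

$$g\le k^{C}\lambda^{-(b-2)(1-\epsilon)k}\le L^{-(1-3\epsilon)L}. \tag{17}$$

Here we used $L\le(1+\epsilon)bk$, $\ b-2\ge(1-\epsilon)b$, and $(1-\epsilon)^2/(1+\epsilon)>1-3\epsilon$.

By Lemma 3, the formula w.h.p. contains such a cluster with $L=(1-\epsilon)\ell-O(1)$. Its crossing lies at $\Gamma=2/u=\Theta(1/\ln N)$, and (17) gives $\Delta_{\min}\le\ell^{-(1-4\epsilon)\ell}$. Combining this with (12) and renaming $\epsilon$, we arrive at the first main result.

**Theorem 2.** *Let $K=2$ and $\epsilon>0$. For every $\gamma>0$, w.h.p. $\Delta_{\min}\le\ell^{-(1-\epsilon)\ell}$. For $\gamma<1/2$, w.h.p. also $\Delta_{\min}\ge\ell^{-(1+\epsilon)\ell}$, so that (2) holds.*

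### D. Trapping

Now take equal arms, $k_1=k$ and $L=2bk$. Every assignment with $D=0$ has $d\ge k$. We divide the run into three stages:

- **Stage 1:** $0\le u\le k/2$, with $\Omega$ the whole cube.
- **Stage 2:** $k/2\le u\le k^2$, with $\Omega=\{D\ge1\}$.
- **Stage 3:** $u\ge k^2$.

The set $\{D\ge1\}$ is connected. Indeed, one can set $x_1=1$ and $x_L=0$ without leaving it, and it contains all assignments with these two values. In the first two stages,

$$\Phi\ge\tfrac12\,[\,u(D-1)_++d\,]\quad\text{on }\Omega. \tag{18}$$

*The gap.* We claim that in both stages the gap of $h_\Omega$ satisfies

$$g\ge e^{-Ck\ln\ln k}=L^{-o(L)}. \tag{19}$$

For $u\le\ln^2k$ this follows from (6). For larger $u$, (14) and (18) show that a low vector has $\langle D+d\rangle\le Ck/\ln k$. The Hamming distance of the spine from $x^\circ$ is at most $b(d+2D+1)$. By Markov's inequality, Lemma 1 applies to the set $G$ on which $U\le4n+4$ and this distance is at most some $j_0=O(k/\ln k)$.

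From $x\in G$ we reach a fixed assignment as follows. First set each side variable to satisfy the clause to its parent, in order of decreasing depth. This does not increase $W$, and afterwards the side clauses hold whatever the spine is.

Then repeatedly flip a spine spin that differs from $x^\circ$ and has a correct neighbor in its own arm. This ends at $x^\circ$, because each arm contains a correct spin. Making a spin equal to a neighbor never increases $D$. Correct spins are never flipped, so $D\ge1$ throughout.

Give each depth, and then the spine, a window of length $1/(2R)$. Joining two such routes, we connect any two points of $G$ with $U\le4n+4$ and with volume at least $[(2R)^{-n}/j_0!]^2\ge e^{-Ck}$. This proves (19).

*The leakage.* By (18), Lemma 4 applies with $\rho=(d-\epsilon k)_+$, both in stage 2 and at the end of stage 1. Assignments with $D=0$ and their neighbors have $d\ge k-1$. At these points $F\ge1/\mu$, where

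$$\mu=\lambda^{-(b-2)[(1-\epsilon)k-1]}\le L^{-(1/2-\epsilon)L}.$$

In stage 2, apply (15) successively to $\psi$, $\psi'$ and $\chi$, using

$$(h_\Omega-E)\psi'=(E'-W)\psi,\qquad(h_\Omega-E)\chi=\psi'.$$

The operator $W$ commutes with $F$, and $|E'-W|\le n$. With (19), this bounds $\|F\psi\|$, $\|F\psi'\|$ and $\|F\chi\|$ by $L^{o(L)}$. For $\phi$ on $\Omega$ we have $\|(h-h_\Omega)\phi\|\le n\mu\|F\phi\|$. Hence Lemma 2 holds in stage 2 with

$$\eta\le L^{-(1/2-\epsilon-o(1))L}. \tag{20}$$

*Matching the stages.* At $u=k/2$, let $\psi_0$ be the ground state on the whole cube, with energy $E_0$. Let $\phi$ be its restriction to $\Omega=\{D\ge1\}$. By (15), $\|\phi-\psi_0\|\le Ck\mu$. Since $E_0\le E$,

$$\langle\phi,(h_\Omega-E)\phi\rangle\le\langle\phi-\psi_0,(h-E_0)(\phi-\psi_0)\rangle\le k^C\mu^2 .$$

By (19) and positivity, $\psi_0$ is within $o(1)$ of the ground state of $h_\Omega$.

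*The evolution.* Consider a regular schedule with

$$L^{L/5}\le T\le L^{(1/2-2\epsilon)L}. \tag{21}$$

Then $v\le AL^{-\alpha L/5}$. By (19) and (20), the error (8) tends to zero in the first two stages as $k\to\infty$. So at $u=k^2$ the state is, up to a phase, within $o(1)$ of the ground state $\psi$ on $\{D\ge1\}$.

The minimum of $W$ on that set is one, so $u-n\le E\le u$. Apply (9) to $\psi$ with $w=1$. Its right side is at most $(2n+\eta)/k^2=o(1)$. Thus the cluster ends with exactly one violated clause, with probability tending to one. Choose a constant $k_0$ so that this probability exceeds $1/2$ for $k\ge k_0$.

The intervals (21) for consecutive $k\ge k_0$ overlap if $k_0$ is large. Those with $L\le(1-\epsilon)\ell$ cover $[T_0,\ \ell^{(1/2-3\epsilon)\ell}]$, where $T_0$ is a constant. For each $T$ in this range, Lemma 3 supplies $N^c$ clusters that fail independently with probability at least $1/2$. These clusters are satisfiable, so the output minimizes $W$ with probability at most $2^{-N^c}$.

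*Short runs.* For $T\le T_0$ we use symmetry and locality, in the spirit of [16]. Consider an implication chain without side trees. The Lieb–Robinson bound for bounded time-dependent nearest-neighbor interactions [17] gives a distance $j=j(T_0)$ with the following property. Dropping all terms not contained within distance $j$ of site $i$ changes the Heisenberg operator $x_i(T)$ by at most $1/100$ in norm.

Take a chain of $4j+2$ sites, and let $i<i'$ be the centers of its two halves. Each half is invariant under reflection combined with negation of all variables. Under the truncated evolution, $x_i$ and $x_{i'}$ are therefore independent and unbiased. Under the true evolution,

$$\Pr[x_i=1,\ x_{i'}=0]\ge\tfrac14-\tfrac2{100}>\tfrac15,$$

and this event violates a clause. W.h.p. there are $\Theta(N)$ such clusters (see the Appendix), so the success probability is at most $e^{-cN}$.

Renaming $\epsilon$, and using (10) and (12) for the converse, we obtain the second main result.

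**Theorem 3.** *Let $K=2$, $\gamma>0$ and $0<\epsilon<1/2$. There is $c>0$ such that the following statements hold w.h.p.*

*(a) Every regular schedule with $T\le\ell^{(1/2-\epsilon)\ell}$, even one chosen with knowledge of the formula, outputs a minimizer of $W$ with probability at most $e^{-N^c}$.*

*(b) If $\gamma<1/2$, the linear schedule with any $T\ge\ell^{(3+\epsilon)\ell}$ outputs a solution with probability $1-o(1)$.*

## VI. CONCLUSION

In this paper we have shown that isolated trees of logarithmic size prevent QAA with a regular schedule from solving random 2-SAT in polynomial time, at every positive density. The zero-temperature classical dynamics is polynomial for $\gamma<1/2$. For $K=2$, the two methods therefore do not lose polynomial running time at the same density. Below percolation QAA is polynomial for $K\ge3$, because a third variable in each clause removes the need for long ordered sequences of flips.

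The lower bound concerns the unmodified algorithm, and classical preprocessing removes the trees at once. It also does not decide the expectation of [2] about the onset of exponential complexity in 3-SAT.

Two questions remain open. For $\gamma<1/2$ we have found the leading constant in $\ln\Delta_{\min}$, but the running time is located only between $\Delta_{\min}^{-1/2+o(1)}$ and $\Delta_{\min}^{-3-o(1)}$. For $\gamma\ge1/2$ our bounds are one-sided, and the large components may be slower than the isolated trees.

## APPENDIX

We prove Lemma 3. A specified tree formula on $n=O(\ln N)$ specified variables is a cluster with probability

$$\frac{M(M-1)\cdots(M-n+2)}{[2N(N-1)]^{n-1}}\left[\frac{\binom{N-n}2}{\binom N2}\right]^{M-n+1}=\Big(\frac{\gamma}{2N}\Big)^{n-1}e^{-2\gamma n}\Big[1+O\Big(\frac{\ln^2N}N\Big)\Big].$$

For two disjoint trees, the same calculation gives the product of the two probabilities, with the same relative error. Distinct overlapping trees cannot both be clusters. So the number $Y$ of clusters from any family of such trees satisfies

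$$\operatorname{Var}Y\le\mathbb EY+O(\ln^2N/N)\,(\mathbb EY)^2. \tag{22}$$

In particular, each fixed tree formula w.h.p. occurs as a cluster $\Theta(N)$ times.

We first count chains with a marked sequence of spine literals. Up to a factor $1+o(1)$, the expected number factorizes. The spine contributes $(2N)^L(\gamma/2N)^{L-1}=2N\gamma^{L-1}$. By Cayley's formula, the side trees with $s$ variables at one site, root included, contribute the total weight

$$\frac{s^{s-2}}{(s-1)!}\,4^{s-1}\Big(\frac\gamma2\Big)^{s-1}e^{-2\gamma s}=\frac{(2\gamma s)^{s-1}e^{-2\gamma s}}{s!}.$$

This is the probability that a Poisson$(2\gamma)$ branching process has total size $s$. Its sum $q_R$ over $s\le R$ therefore increases to $q$ as $R\to\infty$.

Let $J$ be the number of types of rooted tree formulas with at most $R$ variables, and let $w_0>0$ be the least weight of a type. Weights are invariant under negating the root. Under the normalized weights, rule 3 thus asks that two independent, identically distributed histograms of $r$ samples coincide. There are at most $(r+1)^J$ histograms. By the Cauchy–Schwarz inequality, the coincidence has probability at least $(r+1)^{-J}$.

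A block therefore has weight at least

$$w_0^Q\,q_R^{2r}\,(r+1)^{-J}.$$

The $b$th root of this quantity tends to $q_R$ as $r\to\infty$. Since $\gamma q<1$, we can choose $R$, and then $r$, so that the root is at least $q(\gamma q)^\epsilon$.

A marked spine is determined by its two end variables, so a cluster has at most $(RL)^2$ markings. For $L\le(1-\epsilon)\ell$, the number $Y$ of $(k_1,k)$-chains thus has

$$\mathbb EY\ge\frac{N(\gamma q)^{(1+\epsilon)L}}{\gamma\,(RL)^2}\ge N^{\epsilon^2-o(1)}.$$

Chebyshev's inequality with (22), and a union bound over the $O(\ln^2N)$ pairs $(k_1,k)$, prove the lemma with $c=\epsilon^2/2$. ∎
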